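\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\tA}{\widetilde A}
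\newcommand{\tB}{\widetilde B}
\newcommand{\tT}{\widetilde T}
\newcommand{\tF}{\widetilde F}

\begin{document}

\title{\textsc{The angle between two monotone operators\\
and the Douglas--Rachford algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Lukens and Moursi proved that the Douglas--Rachford algorithm for
two maximally monotone affine relations $A$ and $B$ converges strongly, and
linearly if the space is finite-dimensional.

We show that, in any Hilbert space, the convergence is linear if and only if
the Friedrichs angle $\theta$ between the graphs of $A$ and $-B$ is positive.
The best rate valid for all pairs with angle $\theta$ is exactly
$\max\{\cos\theta,1/(1+\sin\theta)\}$. A rate of $\cos\theta+O(\theta^4)$
holds for arbitrary maximally monotone operators. For affine pairs, the
condition $\theta>0$ is also necessary and sufficient for strong convergence
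to survive all finite-dimensional nonlinear modifications of the operators.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{X\text{ is a real Hilbert space and }A,B\colon X\rightrightarrows X
\text{ are maximally monotone,}}
\]
and that $Z=\zer(A+B)\neq\varnothing$. Write $J_A=(\Id+A)^{-1}$ and
$R_A=2J_A-\Id$. To find a point in $Z$, the Douglas--Rachford algorithm
\cite{DR,LM} iterates
\[
T=\tfrac12(\Id+R_BR_A)
\]
and monitors the shadow sequence $(J_AT^nx)_{n\in\NN}$. Set $F=\Fix T$.
In general the convergence is only weak \cite{BuiC}, even for normal cone
operators \cite{BLW}. For affine relations, Bauschke, Lukens and Moursi
\cite[Theorem~5.1]{BLM} proved that $T^nx\to P_Fx$ strongly, gave a condition
under which the shadows converge to $P_Zx$, and showed that the convergence is
linear, at an unspecified rate, when $X$ is finite-dimensional.

The strong convergence assertion has since been carried over to variable
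relaxation \cite{BBG} and to other splitting methods \cite{ABCL}. As for
rates, the closest result is that of Bauschke, Bello Cruz, Nghia, Phan and
Wang \cite{BBNPW}: for the normal cone operators of two subspaces, the rate is
the cosine of their Friedrichs angle. Other sharp rates rely on assumptions
such as strong monotonicity combined with Lipschitz continuity \cite{Gis,MV}.
It is also known that a geometric decrease of the distance to $F$ is
equivalent to an error bound for $\Id-T$ \cite{AZ,PVZ}. Such a bound holds if
$T$ is linear and $\ran(\Id-T)$ is closed \cite[Theorem~2.4]{BNP}, and it
holds locally for piecewise polyhedral operators on $\RR^n$ \cite{ACL,EPLP}.

We replace finite-dimensionality in \cite[Theorem~5.1]{BLM} by a necessary and
sufficient condition on $A$ and $B$, and we find the optimal rate. Both are
expressed through the angle $\theta$ at which $\gra A$ and $\gra(-B)$ meet in
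$X\times X$.
\begin{itemize}
\item For affine $A$ and $B$, the convergence is linear for every starting
point \emph{if and only if} $\theta>0$, that is, $\gra A+\gra(-B)$ is closed.
Moreover (Theorem~\ref{t:affine}),
\begin{equation}\label{e:rho}
\begin{gathered}
\norm{T^nx-P_Fx}\le(1+\sqrt2)\,\rho(\theta)^n\norm{x-P_Fx},\\
\text{where}\quad
\rho(\theta)=\max\Big\{\cos\theta,\frac1{1+\sin\theta}\Big\}.
\end{gathered}
\end{equation}
The rate $\rho(\theta)$ is \emph{attained for every} $\theta>0$, and the
constant $1+\sqrt2$ can be dropped when $\theta\le\pi/4$.
\item For \emph{arbitrary} maximally monotone operators, each step multiplies
the distance to $F$ by at most $\cos\theta+O(\theta^4)$. The factor is at most
$\cos\theta$ if $\theta\le\pi/4$ and $F$ is affine, for instance a singleton
(Theorem~\ref{t:general}).
\item Add finite-dimensional nonlinearities to an affine pair. If $\theta>0$,
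then the convergence stays strong, and it stays linear for piecewise affine
operators. If $\theta=0$, then it is arbitrarily slow, and for \emph{every}
such pair some two-dimensional nonlinearity destroys strong convergence
(Theorems~\ref{t:mod} and~\ref{t:destroy}).
\end{itemize}

Section~\ref{s:aux} gathers the tools. The angle is introduced in
Section~\ref{s:angle}, affine relations are treated in Section~\ref{s:affine},
and their nonlinear modifications in Section~\ref{s:mod}. The examples in
Section~\ref{s:ex} establish sharpness. We write $d_C$, $P_C$ and $N_C$ for
the distance function, projector and normal cone operator of a set $C$; other
notation is as in \cite{BC}. A sequence $(x_n)$ converges \emph{linearly} to
$\bar x$ if $\norm{x_n-\bar x}\le M\mu^n$ for some $M\ge0$ and
$\mu\in[0,1[$.

\section{Auxiliary results}\label{s:aux}

\begin{fact}\label{f:DR}
The following hold:
\begin{enumerate}
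\item $A\mapsto R_A$ is a bijection from the maximally monotone operators onto
the nonexpansive maps $X\to X$, and
$\gra R_A=\{(x+u,x-u)\mid(x,u)\in\gra A\}$.
\item $T$ is firmly nonexpansive, $F$ is nonempty, closed and convex, and
$Z=J_A(F)$. In particular,
\begin{equation}\label{e:fejer}
(\forall x\in X)\quad d_F(Tx)^2\le d_F(x)^2-\norm{x-Tx}^2.
\end{equation}
\item For each $x\in X$ we have $T^nx-T^{n+1}x\to0$, and $(T^nx)$ converges
weakly to a point $\bar x\in F$ with $\norm{T^nx-\bar x}\le2d_F(T^nx)$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Chapters~5, 23 and~26]{BC}.
\end{proof}

Let $U,V$ be closed linear subspaces of a Hilbert space, and set
$U_0=U\cap(U\cap V)^\perp$ and $V_0=V\cap(U\cap V)^\perp$. Their
\emph{Friedrichs angle} $\vartheta\in[0,\pi/2]$ is given by
$\cos\vartheta=\norm{P_{U_0}P_{V_0}}$. Since $P_Uv=P_{U_0}v$ for $v\in V_0$,
we have, with the convention $\inf\varnothing=1$,
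\begin{equation}\label{e:sine}
\sin\vartheta=\inf_{v\in V\smallsetminus U}\frac{d_U(v)}{d_{U\cap V}(v)}.
\end{equation}

\begin{fact}\label{f:Fried}
$\vartheta>0$ if and only if $U+V$ is closed.
\end{fact}
\begin{proof}
See \cite[Theorem~9.35]{Deutsch}.
\end{proof}

\begin{fact}[Crouzeix--Palencia]\label{f:CP}
Let $C$ be a bounded linear operator on a complex Hilbert space, with
numerical range $W(C)=\{\innp{Cx,x}\mid\norm x=1\}$. If $\psi$ is a rational
function without poles in $\overline{W(C)}$, then
$\norm{\psi(C)}\le(1+\sqrt2)\sup_{W(C)}|\psi|$.
\end{fact}
\begin{proof}
See \cite{CP}. (The recent solution of Crouzeix's conjecture, see \cite{LS},
replaces $1+\sqrt2$ by $2$, here and hence in \eqref{e:rho}. We do not need
this.)
\end{proof}

\begin{fact}[Robinson]\label{f:Rob}
Suppose that $\psi\colon\RR^d\to\RR^m$ is continuous, has a zero, and agrees
at each point with one of finitely many affine maps. Then there are
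$\alpha,\delta>0$ such that $d_{\psi^{-1}(0)}(v)\le\alpha\norm{\psi(v)}$
whenever $\norm{\psi(v)}\le\delta$.
\end{fact}
\begin{proof}
The graph of $\psi$ is a finite union of polyhedra \cite[Section~4.2]{FP}, so
\cite{Rob} applies.
\end{proof}

The next two lemmas are standard.

\begin{lemma}\label{l:orth}
Let $S\colon X\to X$ be nonexpansive, let $V$ be a linear subspace, and
suppose that $f+V\subseteq\Fix S$. Then $x-Sx\in V^\perp$ for all $x\in X$.
\end{lemma}
\begin{proof}
For $v\in V$, expand $\norm{Sx-f-tv}^2\le\norm{x-f-tv}^2$ and let
$t\to\pm\infty$.
\end{proof}

\begin{lemma}\label{l:range}
Let $D\colon X\to X$ be bounded and linear, and let $Y$ be a closed subspace
of finite codimension. Then $D(Y)$ is closed if and only if $\ran D$ is. If
$\ran D$ is not closed, then every closed subspace of finite codimension in
$(\ker D)^\perp$ contains unit vectors $y$ with $\norm{Dy}$ arbitrarily small.
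\end{lemma}
\begin{proof}
The sum of a closed subspace and a finite-dimensional one is closed, and an
operator range of finite codimension in a Hilbert space is closed. This gives
the equivalence. If $D$ were bounded below on a subspace as in the last
assertion, then the image of that subspace would be closed and of finite
codimension in $\ran D$, so $\ran D$ would be closed.
\end{proof}

The function $\rho$ of \eqref{e:rho} arises from the following estimate.

\begin{lemma}\label{l:ellipse}
Let $\theta\in\left]0,\pi/2\right]$, and let $g,h$ be vectors in a complex
Hilbert space such that $\norm{g-h}=1$ and
$|\innp{g,h}|\le\cos\theta\,\norm g\norm h$. Set $z=\innp{g+h,g-h}$ and
suppose that $\operatorname{Re}z\ge0$. Then $|z/(1+z)|\le\rho(\theta)$.
\end{lemma}
\begin{proof}
Set $s=\sin\theta$ and $e=g-h$. Then $g=\mu e+v$ and $h=\nu e+v$, where
$v\perp e$, $\mu=(z+1)/2$ and $\nu=(z-1)/2$. By expansion, the hypothesis and
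Cauchy--Schwarz,
\begin{align*}
\norm v^2=\norm g^2\norm h^2-|\innp{g,h}|^2
&\ge s^2(|\mu|^2+\norm v^2)(\norm v^2+|\nu|^2)\\
&\ge s^2\norm v^2(|\mu|+|\nu|)^2.
\end{align*}
Hence $s(|\mu|+|\nu|)\le1$. (If $v=0$, the first inequality forces $\mu\nu=0$,
so that $|\mu|+|\nu|=1$.) Put $w=\nu/\mu$ and $m=|w|$. Then $m\le1$ because
$\operatorname{Re}z\ge0$. Also $|1-w|=1/|\mu|\ge s(1+m)$ and
$z/(1+z)=(1+w)/2$.

Let $m_0=(1-s)/(1+s)$. If $m\le m_0$, then $|1+w|/2\le(1+m_0)/2=1/(1+s)$.
If $m\in[m_0,1]$, we use
\[
|1+w|^2=2+2m^2-|1-w|^2\le2+2m^2-s^2(1+m)^2.
\]
The right side is convex in $m$. It equals $4/(1+s)^2$ at $m_0$ and
$4\cos^2\theta$ at $1$.
\end{proof}

\section{The angle between the graphs}\label{s:angle}

Set
\[
G=\gra A\quad\text{and}\quad H=\gra(-B)=\{(x,-u)\mid u\in Bx\}.
\]
The closed set $G\cap H$ consists of the pairs $(z,k)$ with $k\in Az$ and
$-k\in Bz$. Its coordinate projections are $Z$ and the set $K$ of
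Attouch--Th\'era dual solutions \cite{AT}. Guided by \eqref{e:sine}, we
express the linear regularity of $\{G,H\}$ as an angle.

\begin{definition}\label{d:angle}
The \emph{angle} $\theta=\theta(A,B)\in[0,\pi/2]$ is defined by
\[
\sin\theta=\inf_{h\in H\smallsetminus G}\frac{d_G(h)}{d_{G\cap H}(h)}
\qquad(\inf\varnothing=1).
\]
\end{definition}

From now on $s=\sin\theta$. The map $(x,u)\mapsto(x+u,x-u)$ multiplies all
distances by $\sqrt2$ and sends $G$ and $H$ to
\[
\cG=\{(p,R_Ap)\mid p\in X\}\quad\text{and}\quad
\cH=\{(R_Bq,q)\mid q\in X\}.
\]
So $\theta$ may be computed from $\cG$ and $\cH$. Note that
$\cG\cap\cH=\{(f,R_Af)\mid f\in F\}$.

The key inequality resembles an error bound, but it controls $R_BR_Ax$
instead of $x$. With $d_F(x)$ on the left it would be false, as
Example~\ref{ex:scalar} shows.

\begin{lemma}\label{l:key}
For every $x\in X$ we have $s\,d_F(R_BR_Ax)\le\norm{x-Tx}$.
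\end{lemma}
\begin{proof}
Set $q=R_Ax$, $r=R_Bq$, $h=(r,q)\in\cH$ and $g=(Tx,R_ATx)\in\cG$. Since
$Tx-r=x-Tx$ and $R_A$ is nonexpansive,
\[
d_{\cG}(h)^2\le\norm{g-h}^2\le2\norm{x-Tx}^2.
\]
For $f\in F$ we have $\norm{r-f}=\norm{R_Bq-R_BR_Af}\le\norm{q-R_Af}$. Hence
$d_{\cG\cap\cH}(h)^2\ge2d_F(r)^2$. Now use
$s\,d_{\cG\cap\cH}(h)\le d_{\cG}(h)$.
\end{proof}

\begin{theorem}\label{t:general}
Set $\kappa=(2s^2+\sqrt{1+3s^2})/(1+4s^2)$, and let $x\in X$ and $n\in\NN$.
Then the following hold:
\begin{enumerate}
\item\label{t:g1} $d_F(Tx)\le\kappa\,d_F(x)$. If $\theta>0$, then $\kappa<1$
and $(T^nx)$ converges linearly with rate $\kappa$ to a point in $F$.
\item\label{t:g2} If $F$ is an affine subspace and $\theta\le\pi/4$, then
\[
\norm{T^nx-P_Fx}\le(\cos\theta)^n\norm{x-P_Fx}.
\]
\item\label{t:g3} $\theta>0$ if and only if $d_F\circ T\le\mu\,d_F$ for some
$\mu\in[0,1[$.
\end{enumerate}
\end{theorem}
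\begin{proof}
Set $r=R_BR_Ax$, so that $Tx=(x+r)/2$.

\ref{t:g1}: The number $\kappa$ is the larger root of $t^2+s^2(2t-1)^2=1$.
Thus $\kappa>1/2$, and $\kappa<1$ if $s>0$. We may assume that $x\notin F$
and that $t=d_F(Tx)/d_F(x)>1/2$. Convexity of $d_F$ gives
$d_F(r)\ge(2t-1)d_F(x)$. By \eqref{e:fejer} and Lemma~\ref{l:key},
$t^2\le1-s^2(2t-1)^2$, whence $t\le\kappa$. The convergence claim follows from
Fact~\ref{f:DR}(iii).

\ref{t:g2}: Let $f=P_Fx$. By Lemma~\ref{l:orth}, $P_Fr=P_FTx=f$. The
parallelogram law and Lemma~\ref{l:key} yield
\begin{align*}
\norm{Tx-f}^2&=\tfrac12\norm{x-f}^2+\tfrac12\norm{r-f}^2-\norm{x-Tx}^2\\
&\le\tfrac12\norm{x-f}^2+(\tfrac12-s^2)\norm{r-f}^2
\le(1-s^2)\norm{x-f}^2,
\end{align*}
because $s^2\le1/2$ and $\norm{r-f}\le\norm{x-f}$. Now iterate.

\ref{t:g3}: ``$\Rightarrow$'': See \ref{t:g1}. ``$\Leftarrow$'': Let
$g=(p,R_Ap)$ and $h=(R_Bq,q)$. Then
\[
2\norm{p-Tp}\le\norm{p-R_Bq}+\norm{q-R_Ap}\le\sqrt2\norm{g-h}.
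\]
Moreover, $(1-\mu)d_F(p)\le\norm{p-Tp}$ and
$d_{\cG\cap\cH}(g)\le\sqrt2\,d_F(p)$. Therefore
$d_{\cG\cap\cH}(h)\le\big(1+(1-\mu)^{-1}\big)\norm{g-h}$, and so $\theta>0$.
\end{proof}

\begin{remark}
We have $\kappa=\cos\theta+O(\theta^4)$. By Example~\ref{ex:lines}, the bound
in \ref{t:g1} is therefore optimal up to $O(\theta^4)$. We do not know whether
it is exactly optimal.
\end{remark}

\section{The optimal rate in the affine case}\label{s:affine}

In this section and the next,
\[
\boxed{A\text{ and }B\text{ are affine relations,}}
\]
that is, their graphs are affine subspaces. By \eqref{e:sine}, $\theta$ is the
Friedrichs angle between the linear subspaces parallel to $G$ and $H$. Let
$Q_A$ and $Q_B$ be the linear parts of $R_A$ and $R_B$, and set
\[
Q=Q_BQ_A,\qquad L=\tfrac12(\Id+Q),\qquad D=\Id-L,\qquad X_1=(\ker D)^\perp.
\]
Since $\norm Q\le1$, we have $\Fix Q=\Fix Q^*$. Hence $X_1=\overline{\ran D}$,
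and $X_1$ is invariant under $Q$. The set $F$ is a translate of $\ker D$, and
\begin{equation}\label{e:error}
T^nx-P_Fx=L^n(x-P_Fx),\qquad x-P_Fx\in X_1.
\end{equation}

\begin{theorem}[main result]\label{t:affine}
The following are equivalent:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\theta>0$.
\item $\gra A+\gra(-B)$ is closed.
\item $\ran D$ is closed.
\item $T^nx\to P_Fx$ linearly for every $x\in X$.
\end{enumerate}
Moreover, for all $x\in X$ and $n\in\NN$:
\begin{enumerate}
\item\label{t:a1} If $\theta\le\pi/4$, then
$\norm{T^nx-P_Fx}\le(\cos\theta)^n\norm{x-P_Fx}$.
\item\label{t:a2} For every value of $\theta$,
$\norm{T^nx-P_Fx}\le(1+\sqrt2)\rho(\theta)^n\norm{x-P_Fx}$.
\item\label{t:a3} The same bounds hold for $\norm{J_AT^nx-J_AP_Fx}$, and
$J_AP_Fx\in Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(a)$\Leftrightarrow$(b)'': This is Fact~\ref{f:Fried}.

``(a)$\Rightarrow$(d)'': By \eqref{e:error}, $\norm{T^nx-P_Fx}=d_F(T^nx)$.
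Apply Theorem~\ref{t:general}\ref{t:g1}.

``(d)$\Rightarrow$(c)'': The closed sets
$\{p\in X_1\mid(\forall n)\ \norm{L^np}\le m(1-1/m)^n\}$, $m\ge2$, cover
$X_1$. By Baire's theorem one of them contains a ball of $X_1$, so
$\norm{L^n|_{X_1}}$ decays geometrically. The Neumann series then shows that
$\ran D=X_1$.

``(c)$\Rightarrow$(a)'': There is $\gamma\in\left]0,1\right]$ such that
$\norm{Dp}\ge\gamma\norm p$ on $X_1$, i.e., $\norm{x-Tx}\ge\gamma d_F(x)$ on
$X$. Combine \eqref{e:fejer} with Theorem~\ref{t:general}\ref{t:g3}.

\ref{t:a1}: This is a case of Theorem~\ref{t:general}\ref{t:g2}.

\ref{t:a2}: We may assume that $\theta>0$ and $X_1\ne\{0\}$. The subspaces
parallel to $\cG$ and $\cH$ are $U=\{(p,Q_Ap)\mid p\in X\}$ and
$V=\{(Q_Bq,q)\mid q\in X\}$, and $U\cap V=\{(f,Q_Af)\mid f\in\ker D\}$.
If $f\in\ker D$, then $\norm{Q_Af}=\norm f$ and hence $Q_A^*Q_Af=f$. It
follows that, for $p\in X_1$, the vectors
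\[
g=(p,Q_Ap)\in U\quad\text{and}\quad h=(Qp,Q_Ap)\in V
\]
are orthogonal to $U\cap V$. We now complexify all spaces and operators. This
preserves operator norms, in particular $\norm{P_{U_0}P_{V_0}}=\cos\theta$. So
$|\innp{g,h}|\le\cos\theta\,\norm g\norm h$ also for complex $p\in X_1$.

By (c), $\Id-Q$ is invertible on $X_1$. On that space define
$C=(\Id+Q)(\Id-Q)^{-1}$; then $L=C(\Id+C)^{-1}$. Let $y\in X_1$ be a unit
vector, and form $g$ and $h$ from $p=(\Id-Q)^{-1}y$. Then $g-h=(y,0)$ and
$g+h=(Cy,2Q_Ap)$. Consequently,
\[
\innp{Cy,y}=\innp{g+h,g-h}\quad\text{and}\quad
\operatorname{Re}\innp{Cy,y}=\norm p^2-\norm{Qp}^2\ge0.
\]
Thus $W(C)$ lies in the closed right half-plane, and Lemma~\ref{l:ellipse}
gives $|z/(1+z)|\le\rho(\theta)$ on $W(C)$. Apply Fact~\ref{f:CP} to
$\psi(z)=(z/(1+z))^n$ and recall \eqref{e:error}.

\ref{t:a3}: $J_A$ is nonexpansive and $J_A(F)=Z$.
\end{proof}

\begin{remark}
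Condition (b) always holds in finite dimensions, so we recover
\cite[Theorem~5.1(iii)]{BLM}, now with a rate. The condition is unaffected by
interchanging $A$ and $B$ or by introducing a step size. If $A$ and $B$ are
paramonotone and $K\perp(Z-Z)$, then the limit in \ref{t:a3} is $P_Zx$ by
\cite[Theorem~5.1(ii)]{BLM}. For the normal cone operators of closed subspaces
$U$ and $V$, the graphs are $U\times U^\perp$ and $V\times V^\perp$, and
$\theta$ is the Friedrichs angle between $U$ and $V$ that appears in
\cite{BBNPW}.
\end{remark}

Condition (b) can often be tested in $X$. Following Brezis and Haraux
\cite{BH}, $A$ is \emph{$3^*$ monotone} if
$\inf_{(z,w)\in\gra A}\innp{z-a,w-a'}>-\infty$ for all
$(a,a')\in\dom A\times\ran A$. Subdifferential operators have this property.

\begin{corollary}\label{c:test}
The following hold:
\begin{enumerate}
\item If $A$ or $B$ is a continuous map $X\to X$, then $\theta>0$ if and only
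if $\ran(A+B)$ is closed.
\item If $A$ and $B$ are $3^*$ monotone, then $\theta>0$ if and only if
$\cD=\dom A-\dom B$ and $\cR=\ran A+\ran B$ are closed.
\end{enumerate}
\end{corollary}
\begin{proof}
After translating the graphs, we may assume that $A$ and $B$ are linear.

(i): If, say, $A$ is continuous, then
$G+H=\{(x,u)\mid u-Ax\in\ran(A+B)\}$.

(ii): Clearly $G+H\subseteq\cD\times\cR$. Scaling $(z,w)$ in the definition
of $3^*$ monotonicity gives, for each $(a,a')\in\dom A\times\ran A$, a
constant $c$ with
\begin{equation}\label{e:3star}
|\innp{a,w}+\innp{z,a'}|\le c\sqrt{|\innp{z,w}|}
\quad\text{for all }(z,w)\in G.
\end{equation}
The same is true on $H$ for $(a,a')\in\dom B\times\ran B$.

Let $(w,z)\perp G+H$. If $\innp{z,w}\ge0$, then
$\innp{z-a,w-a'}=\innp{z,w}+\innp{a,a'}\ge0$ for all $(a,a')\in G$, so
$(z,w)\in G$ by maximality. Likewise, $\innp{z,w}\le0$ implies $(z,w)\in H$.
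In either case $(w,z)\perp(z,w)$. Hence $\innp{z,w}=0$ and $(z,w)\in G\cap H$.
This has two consequences. First, $\cR^\perp\times\cD^\perp\subseteq G\cap H$.
Second, $(w,z)\perp\cD\times\cR$ by \eqref{e:3star}, so $G+H$ is dense in
$\cD\times\cR$. If $G+H$ is closed, then so are $\cD$ and $\cR$.

Conversely, suppose that $\cD$ and $\cR$ are closed but $\theta=0$. Take unit
vectors $h_n=(z_n,w_n)\in H\cap(G\cap H)^\perp$ and $g_n=(z_n',w_n')\in G$
with $g_n-h_n\to0$. Then $h_n\in\cR\times\cD$. Since
$\innp{z_n,w_n}\le0\le\innp{z_n',w_n'}$ and their difference tends to $0$,
\[
0<\varepsilon_n=\norm{g_n-h_n}+\sqrt{|\innp{z_n,w_n}|}
+\sqrt{\innp{z_n',w_n'}}\to0.
\]
By \eqref{e:3star} and its counterpart on $H$, the functionals
$(w_n,z_n)/\varepsilon_n$ are pointwise bounded on the Hilbert space
$\cD\times\cR$. Their norms are $1/\varepsilon_n$, which contradicts the
Uniform Boundedness Principle.
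\end{proof}

\section{Finite-dimensional nonlinear modifications}\label{s:mod}

We now ask how far strong and linear convergence extend beyond affine
relations.

\begin{definition}
A maximally monotone operator $\tA$ is a \emph{finite-dimensional
modification} of $A$ if $R_{\tA}-R_A=(R_{\tA}-R_A)\circ P_E$ for some
finite-dimensional subspace $E$. It is \emph{piecewise affine} if its graph is
a finite union of convex sets.
\end{definition}

\begin{lemma}\label{l:mod}
Let $\tA$ be maximally monotone. Then the following hold:
\begin{enumerate}
\item If $\tA=A+\Lambda^*M\Lambda$, where $\Lambda\colon X\to\RR^m$ is bounded
and linear and $M\colon\RR^m\rightrightarrows\RR^m$, then $\tA$ is a
finite-dimensional modification of $A$.
\item If $\tA$ is piecewise affine, then $R_{\tA}$ agrees at each point with
one of finitely many nonexpansive affine maps, and $\tA$ is a
finite-dimensional modification of some maximally monotone linear relation.
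\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $J$ be the linear part of $J_A$. If $\Lambda Jp=0$, then $\gra\tA$ is
invariant under translation by $(Jp,p-Jp)$, so $J_{\tA}(x+p)=J_{\tA}x+Jp$.
Take $E=(\ker\Lambda J)^\perp$.

(ii): The graph of $R_{\tA}$ is a finite union of nonempty convex sets $S_i$.
Each $\RR_+(S_i-S_i)$ is a linear subspace whose elements $(p,q)$ satisfy
$\norm q\le\norm p$. Hence $S_i$ lies in the graph of a nonexpansive affine
map $a_i\colon X\to X$.

Call $i$ and $j$ equivalent if the linear part of $a_i-a_j$ has finite rank.
Let $\Omega$ be the complement of the union of the sets $\{a_i=a_j\}$ over all
inequivalent pairs. Each of these sets is empty or a closed affine subspace of
infinite codimension, so $\Omega$ is dense and connected. To each equivalence
class associate the set of $x\in\Omega$ at which $R_{\tA}$ agrees with a map
of that class. These finitely many sets are disjoint, relatively closed, and
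cover $\Omega$. So a single class $I$ serves on $\Omega$, and by density on
$X$.

Fix $i\in I$, and let $E^\perp$ be the common kernel of the linear parts of
$a_j-a_i$, $j\in I$. For $x\in X$ and $p\in E^\perp$, the map
$t\mapsto(R_{\tA}-a_i)(x+tp)$ is continuous and takes finitely many values, so
it is constant. Take the relation whose reflected resolvent is the linear part
of $a_i$.
\end{proof}

Item (iii) below is a nonlinear counterpart of the dichotomy between linear
and arbitrarily slow convergence known for powers of linear operators
\cite{BGM,BDH}.

\begin{theorem}\label{t:mod}
Let $\tA$ and $\tB$ be finite-dimensional modifications of $A$ and $B$ with
$\zer(\tA+\tB)\ne\varnothing$. Let $\tT$ be their Douglas--Rachford operator,
let $\tF=\Fix\tT$, and let $\theta=\theta(A,B)$. Then the following hold:
\begin{enumerate}
\item If $\theta>0$, then for every $x$ the sequence $(\tT^nx)$ converges
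strongly, and $(J_{\tA}\tT^nx)$ converges strongly to a zero of $\tA+\tB$.
\item If $\theta>0$ and $\tA,\tB$ are piecewise affine, then both sequences
converge linearly, at a rate independent of $x$.
\item If $\theta=0$ and $0<\varepsilon_n\to0$, then the set of $x$ with
$d_{\tF}(\tT^nx)=O(\varepsilon_n)$ is meagre.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E_A,E_B$ be the subspaces associated with the two modifications. The
closed subspace $Y=\{y\in E_A^\perp\mid Q_Ay\in E_B^\perp\}$ has finite
codimension, and
\begin{equation}\label{e:equiv}
(\forall x\in X)(\forall y\in Y)\quad\tT(x+y)=\tT x+Ly.
\end{equation}
By Theorem~\ref{t:affine} and Lemma~\ref{l:range}, $D(Y)$ is closed if and
only if $\theta>0$.

(i): Set $Y_0=Y\cap\ker D$ and write $x_n=\tT^nx=v_n+y_n+y_n'$, with
$v_n\in Y^\perp$, $y_n\in Y_0$ and $y_n'\in Y\cap Y_0^\perp$. The sequence
$(v_n)$ converges, because $(x_n)$ converges weakly and $\dim Y^\perp<\infty$.
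By \eqref{e:equiv}, $\tF+Y_0=\tF$, so $(y_n)$ is constant by
Lemma~\ref{l:orth}. Finally, $Dy_n'=(x_n-\tT x_n)-(v_n-\tT v_n)$ converges and
$D$ is bounded below on $Y\cap Y_0^\perp$, so $(y_n')$ converges. The claim on
the shadows follows from the continuity of $J_{\tA}$.

(ii): Let $\Pi$ be the projector onto $D(Y)^\perp$, and define
$\psi(v)=\Pi(v-\tT v)$ for $v\in Y^\perp$. By \eqref{e:equiv},
$\Pi(x-\tT x)=\psi(P_{Y^\perp}x)$ for all $x$; in particular, $\psi$ has a
zero. By Lemma~\ref{l:mod}(ii), $\psi$ is a continuous selection of finitely
many affine maps, so its range spans a finite-dimensional space. Take
$\alpha,\delta$ from Fact~\ref{f:Rob}. Take $\beta>0$ such that each
$u\in D(Y)$ has a preimage in $Y$ of norm at most $\beta\norm u$.

Suppose that $\eta=\norm{x-\tT x}\le\delta$. Changing only the component of
$x$ in $Y^\perp$, we find $x'$ with $\norm{x-x'}\le\alpha\eta$ and
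$x'-\tT x'\in D(Y)$. Since $\Id-\tT$ is nonexpansive, $x'-\tT x'=Dy$ for some
$y\in Y$ with $\norm y\le\beta(1+\alpha)\eta$. By \eqref{e:equiv},
$x'-y\in\tF$. Hence $d_{\tF}(x)\le c\,\eta$, where
$c=1+\alpha+\beta(1+\alpha)$, and \eqref{e:fejer} gives
$d_{\tF}(\tT x)\le\sqrt{1-c^{-2}}\,d_{\tF}(x)$. By Fact~\ref{f:DR}(iii), this
estimate eventually applies along every orbit and yields linear convergence.

(iii): It suffices to show that each closed set
$\{x\mid(\forall n)\ d_{\tF}(\tT^nx)\le m\varepsilon_n\}$, $m\ge1$, has empty
interior. Suppose that it contains the closed ball with centre $x$ and radius
$r>0$, and fix $n\ge1$ with $4m\varepsilon_n<r$. As $\tF$ is convex,
$V=\RR_+(\tF-\tF)$ is a linear subspace. By \eqref{e:equiv},
$V\cap Y\subseteq\ker D$, so $V$ lies in the sum of $\ker D$ and a
finite-dimensional space. Therefore
\[
\{y\in X_1\cap V^\perp\mid L^ky\in Y\text{ for }0\le k<n\}
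\]
is closed and of finite codimension in $X_1$. By Lemma~\ref{l:range}, it
contains a unit vector $y$ with $\norm{Dy}\le1/(2n)$. Then
$\norm{L^ny-y}\le1/2$, and \eqref{e:equiv} gives
\[
\innp{\tT^n(x+ry)-\tT^nx,y}=r\innp{L^ny,y}\ge r/2.
\]
Since $y\perp\tF-\tF$, the left side is at most $2m\varepsilon_n<r/2$, which
is absurd.
\end{proof}

The hypothesis $\theta>0$ in Theorem~\ref{t:mod}(i) cannot be dropped for any
affine pair. As in the examples of Genel and Lindenstrauss \cite{GL} and
Hundal \cite{Hundal}, we make an orbit follow infinitely many quarter circles.
The difficulty here is that the affine pair is prescribed and the nonlinearity
is confined to one plane.

\begin{theorem}\label{t:destroy}
Suppose that $\theta(A,B)=0$. Then $A$ has a finite-dimensional modification
$\tA$, with $\dim E=2$ and $\zer(\tA+B)\ne\varnothing$, such that some orbit
of the Douglas--Rachford operator of $(\tA,B)$ does not converge strongly.
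\end{theorem}
\begin{proof}
Fix $f\in F$. Let $E$ be a two-dimensional subspace, and let
$\varphi\colon E\to E$ be firmly nonexpansive with $\varphi(0)=0$. Then
$\Psi=\Id-2\varphi P_E$ is nonexpansive, so $R_{\tA}x=R_A(f+\Psi(x-f))$
defines a modification of $A$. The Douglas--Rachford operator of $(\tA,B)$
maps $f+x$ to $f+T_0x$, where
\[
T_0x=x-Dx-Q\varphi(P_Ex).
\]
Since $T_0(0)=0$, it remains to choose $E$ and $\varphi$ so that some orbit of
$T_0$ is not Cauchy. All constants implied by $O(\cdot)$ below are absolute.

\emph{Step 1: the plane.}
Set $\delta_k=2^{-k}$, $\gamma_1=1$, $\gamma_{k+1}=\delta_k\gamma_k$,
$M_k=2/\gamma_{k+1}$ and $\sigma_0=1$. For $k\ge1$ we recursively choose
$\sigma_k>0$ and orthonormal vectors $e_k=Dp_k$. Put
\[
c_k=\gamma_k^{-1}\sum_{j\le k-2,\ j\equiv k\ (2)}\gamma_jp_j.
\]
At stage $k$ both $c_k$ and $c_{k+1}$ are known. Choose $\sigma_k$, and then
$e_k$, such that
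\begin{equation}\label{e:choice}
\sigma_kM_k^2(1+\norm{c_k}+\norm{c_{k+1}})\le\delta_k^2\sigma_{k-1}
\quad\text{and}\quad\norm{De_k}\le\delta_k\sigma_k.
\end{equation}
Such an $e_k$ exists by Lemma~\ref{l:range}. Indeed, $\ran D$ is not closed,
and it meets $X_1\cap\{e_1,\dots,e_{k-1}\}^\perp$ in a dense subspace because
it is dense in $X_1$ and contains $e_1,\dots,e_{k-1}$. Note that $(\sigma_k)$
decreases. Now set
\begin{equation}\label{e:bk}
b_k=\gamma_k^{-1}\sum_{j\equiv k\ (2)}\gamma_je_j=Dc_k+e_k+r_k,
\end{equation}
where $r_k$ collects the terms with $j>k$. Then $\norm{r_k}\le\delta_k^2$ and
$\norm{b_k},\norm{b_{k+1}}\le M_k$. Every $b_k$ lies in
$E=\operatorname{span}\{b_1,b_2\}$.

\emph{Step 2: the arcs.}
For fixed $k$, abbreviate $\delta=\delta_k$ and $\sigma=\sigma_k$. Define a
linear map $S_k\colon X\to E$ by
\[
S_kx=\sigma\big((\delta\xi+\eta)b_k+(\delta\eta-\xi)b_{k+1}\big),
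\qquad\xi=\innp{b_k,x},\quad\eta=\innp{b_{k+1},x}.
\]
By \eqref{e:choice},
\begin{equation}\label{e:Sk}
\innp{S_kx,x}=\sigma\delta(\xi^2+\eta^2)
\quad\text{and}\quad
\norm{S_kx}^2\le4\sigma\delta^2(\xi^2+\eta^2).
\end{equation}
With $\alpha=\delta\cos t+\sin t$ and $\beta=\delta\sin t-\cos t$, set
\[
y_k(t)=(\cos t)e_k+(\sin t)e_{k+1},\qquad
x_k(t)=y_k(t)-\sigma Q(\alpha c_k+\beta c_{k+1}).
\]
On $I_k=[0,\pi/2-2\delta]$ we have $\beta\le0$. By \eqref{e:choice}, the
difference $x_k-y_k$ and its first two derivatives are $O(\delta^2/M_k^2)$.
At $x=x_k(t)$ we thus have $(\xi,\eta)=(\cos t,\sin t)+O(\delta^2/M_k)$, and
\begin{equation}\label{e:Sx}
S_kx_k(t)=\sigma(\alpha b_k+\beta b_{k+1})+O(\sigma\delta^2).
\end{equation}

\emph{Step 3: the nonlinearity.}
Let $\Gamma$ consist of $(0,0)$ and the pairs $(x_k(t),S_kx_k(t))$ with
$k\ge k_0$ and $t\in I_k$. We claim that, for $k_0$ large, all
$(x,u),(\hat x,\hat u)\in\Gamma$ satisfy
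\begin{equation}\label{e:firm}
\innp{u-\hat u,x-\hat x}\ge\norm{u-\hat u}^2.
\end{equation}
If both pairs lie in the graph of the same $S_k$, which includes the case that
one of them is $(0,0)$, this follows from \eqref{e:Sk}. Otherwise let
$x=x_k(t)$ and $\hat x=x_l(\tau)$ with $l>k$. Then
$\innp{u,x}=\sigma\delta+O(\sigma\delta^2)$. Moreover,
\[
\innp{b_k,y_l(\tau)}=\innp{r_k,y_l(\tau)}=O(\delta^2),\qquad
\innp{b_{k+1},y_l(\tau)}\ge0,
\]
and $\hat x-y_l(\tau)=O(\delta^2/M_k)$. Since $\beta\le0$, \eqref{e:Sx} gives
$\innp{u,\hat x}\le O(\sigma\delta^2)$. Finally,
$\norm u^2=O(\sigma\delta^2)$ by \eqref{e:Sk}, and
$\norm{\hat u}=O(\sigma_lM_l)=O(\sigma\delta^2)$ by \eqref{e:choice}.
Altogether,
\[
\innp{u-\hat u,x-\hat x}-\norm{u-\hat u}^2\ge\sigma\delta-O(\sigma\delta^2),
\]
which proves the claim. As $u-\hat u\in E$, \eqref{e:firm} shows that
$P_Ex\mapsto u$ is a well-defined firmly nonexpansive map on a subset of $E$.
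Kirszbraun's theorem \cite{Kir}, applied to $P_Ex\mapsto P_Ex-2u$, extends it
to a firmly nonexpansive $\varphi\colon E\to E$ with $\varphi(0)=0$.

\emph{Step 4: the orbit.}
Let $k\ge k_0$ and $t\in I_k$. We use \eqref{e:choice}, \eqref{e:bk},
\eqref{e:Sx} and $Q=\Id-2D$. The terms containing $c_k$ and $c_{k+1}$ cancel,
and we obtain
\begin{align*}
T_0x_k(t)-x_k(t)
&=-Dy_k(t)-\sigma Q(\alpha e_k+\beta e_{k+1})+O(\sigma\delta^2)\\
&=\sigma\big(-(\sin t)e_k+(\cos t)e_{k+1}\big)+O(\sigma\delta).
\end{align*}
Since $\sigma\le\delta$, Taylor's formula gives
$T_0x_k(t)=x_k(t+\sigma)+O(\sigma\delta)$. Let
$n_k=\lfloor(\pi/2-2\delta)/\sigma\rfloor\ge1$. Because $T_0$ is nonexpansive,
these errors at most add up, so $T_0^{n_k}x_k(0)=x_k(n_k\sigma)+O(\delta)$.
Hence
\[
\norm{T_0^{n_k}e_k-e_{k+1}}=O(\delta_k).
\]
Using nonexpansiveness again, we find for large $k$ that
$\norm{T_0^{n_k+\dots+n_l}e_k-e_{l+1}}\le1/2$ for all $l\ge k$. As $(e_l)$ is
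orthonormal, the orbit of $e_k$ is not Cauchy.
\end{proof}

\begin{corollary}
The set $\gra A+\gra(-B)$ is closed if and only if all Douglas--Rachford
orbits converge strongly for every pair $(\tA,\tB)$ of finite-dimensional
modifications of $A$ and $B$ with $\zer(\tA+\tB)\ne\varnothing$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{t:affine}, \ref{t:mod}(i) and~\ref{t:destroy}.
\end{proof}

\section{Examples}\label{s:ex}

The first two examples together show that $\rho(\theta)$ cannot be lowered for
any $\theta\in\left]0,\pi/2\right]$, whatever constant replaces $1+\sqrt2$.
The first is from \cite{BBNPW}.

\begin{example}\label{ex:lines}
Let $U,V$ be lines through the origin of $\RR^2$ at angle
$\theta\in\left]0,\pi/2\right]$, and let $A=N_U$ and $B=N_V$. Then
$\theta(A,B)=\theta$, $F=\{0\}$ and $\norm{T^nx}=(\cos\theta)^n\norm x$.
\end{example}
\begin{proof}
Here $G=U\times U^\perp$ and $H=V\times V^\perp$, and $R_BR_A$ is a rotation
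by $\pm2\theta$.
\end{proof}

\begin{example}\label{ex:scalar}
Let $X=\RR$, let $\theta\in\left]0,\pi/2\right]$, and let $A=B=\tau\Id$ with
$\tau=\tan(\theta/2)$. Then $\theta(A,B)=\theta$ and
$T=(1+\sin\theta)^{-1}\Id$. In particular, $|x-Tx|<\sin\theta\,d_F(x)$ for
$x\ne0$.
\end{example}
\begin{proof}
The lines $G$ and $H$ have slopes $\pm\tau$. Moreover,
$T=(1+\tau^2)(1+\tau)^{-2}\Id$ and $\sin\theta=2\tau/(1+\tau^2)$.
\end{proof}

The threshold $\pi/4$ in Theorems~\ref{t:general}\ref{t:g2}
and~\ref{t:affine}\ref{t:a1} is exact as well.

\begin{example}
Let $X=\RR^2$, let $\theta\in\left]\pi/4,\pi/2\right]$, set $s=\sin\theta$,
and define $A$ and $B$ by
\[
R_A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
R_B=\begin{pmatrix}1-2s&0\\2\sqrt{s(1-s)}&0\end{pmatrix}.
\]
Then $\theta(A,B)=\theta$ and $F=\{0\}$, but $\norm T>\cos\theta$.
\end{example}
\begin{proof}
The first column $v$ of $R_B$ is a unit vector, so both matrices are
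nonexpansive. The spaces $\cG$ and $\cH$ have orthonormal bases
$\{(e_1,e_1)/\sqrt2,(e_2,0)\}$ and $\{(v,e_1)/\sqrt2,(0,e_2)\}$. The vector
$(0,e_2)$ is orthogonal to $\cG$, and the projection of $(v,e_1)/\sqrt2$ onto
$\cG$ has squared norm $(1-s)^2+2s(1-s)=1-s^2$. This gives the first two
claims. The singular values of $T$ have product $(1-s)/2$ and sum of squares
$(5-4s)/4$. So $t=\norm T=(1+\sqrt{9-8s})/4$ lies in
$\left[1/2,1/\sqrt2\right[$ and satisfies $s=(1-t)(1+2t)$. Thus
$t^2-\cos^2\theta=2t(1-t)(1-2t^2)>0$.
\end{proof}

We close with two infinite-dimensional illustrations of
Corollary~\ref{c:test}.

\begin{example}
Let $A$ be a single-valued, possibly unbounded, linear operator with compact
resolvent, such as $d/dt$ on $L^2(\RR/\mathbb Z)$, and let $B\colon X\to X$ be
continuous and affine. Then the algorithm converges linearly. No strong
monotonicity is needed.
\end{example}
\begin{proof}
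The set $\ran(A+B)$ is the range of $(A+B)J_A=\Id+(B-\Id)J_A$. The linear part
of this map is a compact perturbation of $\Id$, so the range is closed.
\end{proof}

\begin{example}
On $X=\ell^2$, let $A$ be bounded, linear, skew and invertible, let $S$ be
compact, linear, monotone and injective, and let $B=S-A$. Then
$\dom A-\dom B=\ran A+\ran B=X$, but $\theta=0$. Hence $3^*$ monotonicity
cannot be omitted from Corollary~\ref{c:test}(ii).
\end{example}
\begin{proof}
The set $\ran(A+B)=\ran S$ is not closed. Apply Corollary~\ref{c:test}(i).
\end{proof}

\end{document}
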